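# Scale-free Structure of Spike Flow Graphs at Every Charge Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spike flow model of Piękniewski and Schreiber is a recurrent network with spin glass couplings whose $N$ units exchange a conserved charge under Metropolis dynamics. They argued semi-rigorously that at low temperature the charge collects in one unit and leaves behind a transfer graph with power law exponent $\gamma=2$. They also conjectured that the weights need not be Gaussian. We prove these claims for the network dynamics itself, started from dense states such as the one in which all units hold the same charge. We assume unbounded capacities, independent standardized and uniformly sub-Gaussian weights, and an inverse temperature which is fixed or at least $N^{-1/2+c}$. The initial state is independent of the weights, with bounded mean square and total charge $n$ of order $N$. With high probability the network then finds its exact ground state in polynomially many steps, and at that point $(1+o(1))n/k$ units have in-degree above $k$, uniformly for $1\ll k\ll N$. The main step shows that the initial spin glass stage cannot trap the dynamics. It rests on the fact that the delayed reaction of the network to a single unit has a definite sign.

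*Key words:* Scale-free graph, spike flow model, spin glass dynamics, winner-take-all dynamics, universality

## 1. Introduction

Degree distributions with a power law tail have been reported for networks of very different origin, see (Albert and Barabási, 2002) for a survey. They include the functional networks of the brain, where the measured exponent is close to 2 (Eguíluz et al., 2005). The best known explanations, following (Barabási and Albert, 1999), require a growing graph. For a neural system it is natural to ask whether a fixed and homogeneous architecture can produce such a law by its activity alone.

The *spike flow model* of (Piękniewski and Schreiber, 2008) was designed to answer this question. Its units pass charge along randomly weighted connections, and the *spike flow graph* records the transfers. The authors argued that the network behaves like a *winner-take-all* chain, in which each unit of charge climbs a fixed ranking of the units, and computed the exponent 2 for that chain. A geometric version followed in (Piersa et al., 2010). The chain itself is well understood: its spectral theory is developed in (Schreiber, 2008), and it is an instance of the sample space reducing processes of (Corominas-Murtra et al., 2015). The passage from the network to the chain has remained semi-rigorous.

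This passage meets a real obstacle. The ranking governs the dynamics only after most units have been emptied, whereas the simulations start with charge on every unit. At that stage the interaction is as strong as the differences that define the ranking. The system is then a spin glass of Sherrington-Kirkpatrick type at effectively zero temperature, and greedy dynamics in such systems is normally expected to get stuck. Rigorous descriptions of discrete spin glass dynamics, such as (Grunwald, 1996) and (Dandi et al., 2025), give limiting laws on bounded time intervals, from which the long-time outcome cannot be read off directly.

In this paper we prove that the spike flow dynamics does not get stuck, at any fixed charge density. It reaches the ground state within $N^{3+\kappa}$ steps, for any $\kappa>0$, and the number of units of in-degree above $k$ is then asymptotic to $n/k$ for $1\ll k\ll N$. The assumptions are listed as (A1)–(A3) below, and the result is Theorem 1 in Section 6. It confirms the universality conjectured in (Piękniewski and Schreiber, 2008) for independent sub-Gaussian weights of mean zero and common variance, which need not be identically distributed.

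The idea is as follows. In the mean-field picture of spin glass dynamics (Eissfeller and Opper, 1992), a unit feels a Gaussian field plus a linear functional of its own past. The kernel of this functional is the response of a typical unit to the field. If the kernel has been nonnegative so far, then the motion of a unit is monotone in the field, and so the next response is nonnegative too. A unit that gets ahead of the others therefore cannot be held back by the reaction it provokes. If many units stayed occupied for long, a positive fraction would gain charge linearly in time, which conservation forbids.

In equilibrium the sign of the kernel follows from the fluctuation-dissipation theorem, see e.g. (Szamel, 2026). We know of no earlier use of it to control a quench. To make the argument rigorous we borrow Gaussian conditioning from (Bolthausen, 2014; Bayati and Montanari, 2011), and the idea of updating in blocks from (Dandi et al., 2025). We return from blocks to the true dynamics by treating all approximate trajectories at once. This also lets us remove the Gaussian assumption by Lindeberg's method, as in (Chatterjee, 2005).

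The rest of the paper is arranged as follows. Section 2 defines the model, and Section 3 collects estimates valid for all configurations. Section 4 treats the dense stage. Section 5 follows the system from there to the ground state, Section 6 derives the power law, and Section 7 lists what remains open.

## 2. Basic model

The network has $N$ units with charges $\sigma_i\in\{0,1,2,\dots\}$, symmetric weights $w_{ij}$ and energy
$$\mathcal H(\sigma)=\frac12\sum_{i\ne j}w_{ij}|\sigma_i-\sigma_j|. \tag{1}$$
At each step an ordered pair $(i,j)$ of distinct units is drawn uniformly. If $\sigma_i>0$, a unit of charge moves from $i$ to $j$ with probability $\min(1,e^{-\beta\Delta\mathcal H})$, where $\Delta\mathcal H$ is the resulting change of energy. The in-degree $d_{\rm in}(j)$ is the number of transfers into $j$.

We fix $M\ge1$ and $\kappa\in(0,1/6)$ and assume the following.

- **(A1)** The $w_{ij}$, $i<j$, are independent, with mean 0, variance 1 and $\mathbb E\exp(w_{ij}^2/M)\le2$.
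- **(A2)** The initial state $\sigma^0$ is deterministic, with $n:=\sum_i\sigma^0_i\ge N/M$ and $\sum_i(\sigma_i^0)^2\le MN$.
- **(A3)** $N^{3\kappa-1/2}\le\beta\le\infty$.

Thus every fixed $\beta>0$ and every constant positive initial charge are allowed, and $n\le MN$. Random initial states independent of the weights are covered by conditioning. We write *whp* for "with probability tending to one as $N\to\infty$". Constants $c,C>0$ do not depend on $N$.

We pass to continuous time by letting every ordered pair *ring* at rate $1/N$. Rings $(i,i)$ are always rejected. A ring $(i,j)$ has an *outgoing end* at $i$ and an *incoming end* at $j$.

Add independent $\mathcal N(0,2)$ diagonal weights, which do not affect (1), and put $J=(w_{ij}/\sqrt N)$. Whp $\max|w_{ij}|\le\log N$ and $\|J\|\le C$ (Vershynin, 2018, Section 4.4). For $k\ge1$ let $A_k=\{i:\sigma_i\ge k\}$, and let $x^k$ be the vector equal to $1$ on $A_k$ and $-1$ elsewhere. We write $a=|A_1|$ for the number of occupied units and $\rho=a/N$. The *support* and the *local fields* of a unit are
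$$S_j=-(J\mathbf 1)_j,\qquad h_j^+=(Jx^{\sigma_j+1})_j,\qquad h_j^-=(Jx^{\sigma_j})_j, \tag{2}$$
with $h_j^-=+\infty$ if $j$ is empty. The differences $e_j^\pm=h_j^\pm-S_j$ are the *interaction terms*, with $e_j^-:=0$ if $j$ is empty. Each is of the form $2(J1_{A_k})_j$.

Since $\mathcal H=\sum_k\sum_{i<j}w_{ij}(1-x_i^kx_j^k)/2$, a transfer from $i$ to $j$ has $\Delta\mathcal H=\sqrt N(h_i^--h_j^+)+O(\log N)$. It is accepted when $\Delta\mathcal H\le X/\beta$, with $X$ a fresh standard exponential variable. We cap these variables at $N^\kappa$, which whp changes nothing during the first $\exp(N^\kappa/2)$ steps. With $\theta=N^{-\kappa}$, a ring $(i,j)$, $i\neq j$, is then
$$\text{accepted if }h_j^+>h_i^-+\theta,\qquad\text{rejected if }h_j^+<h_i^--\theta. \tag{3}$$
This is all that we use about the acceptance rule.

## 3. Supports and ground states

We first bound the interaction terms. Put $\phi(b)=(b/N)^\kappa$. For sets $A,B$ of size at most $b$ and any choice of signs, $\sum_{j\in B}\pm(J1_A)_j$ is sub-Gaussian with variance parameter $Cb^2/N$. There are at most $2^b(eN/b)^{2b}$ choices. By the union bound, whp
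$$\sum_{j\in B}|(J1_A)_j|\le Cb\,\phi(b)\qquad\text{for all }b\text{ and all }|A|,|B|\le b. \tag{4}$$

Now let $B$ be arbitrary, and let the sets $A(j)$, $j\in B$, be nested and of size at most $b$. Order the units so that these sets are initial segments, and split each segment into dyadic intervals, at most one of each length. By (4), an interval of length $d$ used by $b'$ indices $j$ contributes at most $C(d+b')\phi(d)$. Summing over the intervals and over dyadic $d\le b$ gives
$$\sum_{j\in B}|(J1_{A(j)})_j|\le C(b+|B|)\phi(b). \tag{5}$$
In particular, for every configuration and every $B$,
$$\sum_{j\in B}(|e_j^+|+|e_j^-|)\le C(a+|B|)\rho^\kappa,\qquad\sum_j\sigma_j|e_j^-|\le Cn\rho^\kappa. \tag{6}$$
For the second bound, apply (5) with $B=A_k$ and $b=|A_k|$ and sum over $k$.

We turn to the supports. Let $\bar\Phi$ be the standard normal tail and $Q(x)=|\{j:S_j>x\}|$. Cramér's theorem for independent summands (Petrov, 1975, Chapter VIII) gives $\mathbb P(S_j>x)=(1+O(N^{-1/3}))\bar\Phi(x)$ for $|x|\le3\sqrt{\log N}$. Two supports share only one summand. Removing it shows that their joint tail factorizes with the same relative error, so $\operatorname{Var}Q\le\mathbb EQ+CN^{-1/3}(\mathbb EQ)^2$ in this range.

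Apply Chebyshev's inequality along a geometric grid of values of $N\bar\Phi(x)$. Use first moment bounds for very large supports and for close pairs among the largest ones. For each $\delta>0$ we obtain $C_0$ such that, for large $N$, with probability at least $1-\delta$,
$$|Q(x)-N\bar\Phi(x)|\le\delta N\bar\Phi(x)\quad\text{whenever }N\bar\Phi(x)\ge C_0, \tag{7}$$
and, after ranking the units so that $S_1\ge S_2\ge\dots$,
$$j/C_0\le N\bar\Phi(S_j)\le C_0j\ \text{ for all }j,\qquad\bar\Phi(S_2)\ge(1+1/C_0)\bar\Phi(S_1). \tag{8}$$
In particular $S_1-S_2\ge c/\sqrt{\log N}$.

Let $\sigma^*$ be the state with all charge on unit 1. By (3), the capped dynamics never leaves it. It is also the unique ground state. Indeed,
$$-\mathcal H/\sqrt N=\sum_k\Big(\sum_{j\in A_k}S_j+\langle1_{A_k},J1_{A_k}\rangle\Big).$$
By (4) and (8), the contribution of a nonempty set per element is uniquely maximized by $\{1\}$. For sets of size at most $\sqrt N$ this follows from the gap $S_1-S_2$. For larger sets the mean support is at most $(1+o(1))\sqrt{\log N}$, whereas $S_1\sim\sqrt{2\log N}$.

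## 4. Escape from the dense phase

The bounds (6) make the interaction small only when $\rho$ is small. In this section we show that the time average of $\rho$ becomes arbitrarily small within a time that does not depend on $N$.

### 4.1. Approximate histories

Fix $\epsilon>0$ and $T\ge1$. A *history* is any assignment of acceptance or rejection to the rings in $[0,T]$ which rejects the rings $(i,i)$ and keeps all charges nonnegative. It is *congested* if $\int_0^t\rho\ge\epsilon t-1$ for all $t\le T$. Neither notion involves the weights.

Divide $[0,T]$ into $q$ blocks of length $\Delta=T/q$. Take a smooth function $\psi$ equal to 1 on $(-\infty,-1]$, strictly decreasing on $[-1,0]$ and equal to 0 on $[0,\infty)$. The *defect* of a ring $(i,j)$ is $\psi(h_j^+-h_i^-)$ if it is accepted and $\psi(h_i^--h_j^+)$ otherwise, with the fields evaluated at the start of its block. The *cost* of a history is the sum of its defects. Our aim is the following claim.

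> For every $\epsilon>0$ there are $T,\lambda>0$ such that, for each sufficiently large fixed $q$, whp every congested history costs more than $\lambda N$.  (9)

Let $\nu_j$ be the number of ends at $j$. Whp each block has at most $2N\Delta$ rings and $\sum_j\nu_j^3\le CN$. Since $\sigma_j(t)\le\sigma_j^0+\nu_j$, every history then satisfies
$$\sum_j\max_{t\le T}\sigma_j(t)^2\le CN, \tag{10}$$
where $C$ depends on $M$ and $T$ only.

The true history is cheap. Consider a ring preceded by $m$ rings in its block. If neither of its units took part in those, (3) bounds its defect by $C\theta$ plus $C$ times the change of its two fields since the start of the block. The squared Euclidean changes of the vectors $x^k$ sum to at most $8m$, so the average change of a field is at most $C\sqrt{m/N}$. Hence, given weights with the bounds of Section 2, the expected cost is at most $CN(\sqrt\Delta+\theta)$. By Markov's inequality and the freedom to increase $q$, (9) implies that whp the true history is not congested.

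It suffices to prove (9) for Gaussian weights. To see this, condition on the rings and put
$$\Psi=-b^{-1}\log\sum e^{-b\cdot\text{cost}},\qquad b=8T/\lambda,$$
where the sum is over congested histories. There are at most $2^{2NT}$ of them, so $\Psi$ is below the minimal cost by at most $\lambda N/4$. A weight $w_{jl}$ affects only rings with an end at $j$ or $l$. For a fixed smooth step function $\chi$ it follows that
$$|\partial^3_{w_{jl}}\chi(\Psi/N)|\le CN^{-5/2}(1+\nu_j+\nu_l)^3.$$
By Lindeberg's argument, replacing the weights by Gaussians changes $\mathbb E\chi(\Psi/N)$ by at most a constant times the sum of these bounds, which is $O(N^{-1/2})$. Thus (9) for Gaussian weights gives (9) under (A1), with $\lambda/2$ in place of $\lambda$.

For the rest of this section the weights are Gaussian. The symbol $\varepsilon$ denotes varying quantities which tend to zero with $\lambda+1/q$ for fixed $T$. The limit $N\to\infty$ is always taken first.

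### 4.2. Reduction to independent units

We now describe a cheap history by data attached to single units. At the start of block $s$ put $\hat h_j^\pm=h_j^\pm$ if $0\le\sigma_j<q$, and $\hat h_j^\pm=0$ otherwise. Sort the units by $\hat h^-$ and cut the list into $q$ *source bins*, of fixed sizes $N_l$ differing by at most one. Let $\vartheta^-_{s,l}$ be the largest value in bin $l$. Define *target bins* and thresholds $\vartheta^+_{s,l}$ in the same way from $\hat h^+$.

Label each end of a ring by the bin of the opposite unit. We *predict* acceptance at an incoming end at $j$ with label $l$ if $\hat h_j^+>\vartheta^-_{s,l}$, and at an outgoing end at $i$ if $\hat h_i^-<\vartheta^+_{s,l}$. Observe that comparing a given number with a unit's field or with the threshold of its bin gives the same answer for all units outside one bin.

*Few predictions fail.* Fix a configuration and a set $B$ with $|B|\le N/2$. Given the weights inside $B$, the fields $h_j^+$, $j\in B$, are independent Gaussians of variance at least $1/2$. They all lie in a given interval of length $4u$ with probability at most $(Cu)^{|B|}$. There are at most $2^{N+n}$ configurations, $2^N$ sets and polynomially many relevant grid intervals. So for fixed small $u$, whp no configuration has more than $CN/\log(1/u)$ fields $h_j^+$ in an interval of length $2u$.

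Choose $u$ with $\psi(-u)=\sqrt\lambda$. Call a pair $(i,j)$ *doubtful* in a block if any of the following holds:

- $i=j$, or one of the two charges is at least $q$;
- $|h_j^+-h_i^-|\le u$;
- a prediction disagrees with the comparison of $\hat h_j^+$ and $\hat h_i^-$.

The doubtful pairs form a fraction at most $\varepsilon$. For a fixed string of decisions they are determined before the block begins, so the number of rings on them is dominated by a Poisson variable of mean $\varepsilon NT$. This exceeds $N/\sqrt{\log(1/\varepsilon)}$ with probability at most $e^{-cN\sqrt{\log(1/\varepsilon)}}$, which beats the $2^{2NT}$ strings. Any other ring with a failed prediction has defect at least $\sqrt\lambda$. Hence whp every history of cost at most $\lambda N$ has at most $\varepsilon N$ failed predictions.

*Change of measure.* The *record* $\omega_j$ counts the ends at $j$ by block, direction and label. List all ends by block, unit, direction and label, and call the set of positions of the failed predictions the *advice*. There are at most $e^{\varepsilon N}$ possible advices. A fixed advice defines an algorithm which computes the charges block by block from $J$ and the records: it follows the predictions except at the listed positions.

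This algorithm can be run under two laws. Under $\mathbb P$, the records are made from the rings, using the algorithm's bins. Under $\mathbb Q$, they are independent of $J$, and all their entries are independent Poisson variables of means $\Delta N_l/N$.

Fix a block, a source bin and a target bin, and condition on the past. Under $\mathbb Q$ the corresponding numbers of outgoing and incoming ends are independent, with a common Poisson law $\pi$. Under $\mathbb P$ they are equal and have law $\pi$. Given these numbers, the ends are placed uniformly and independently in their bins under both laws. So on the support of $\mathbb P$ the density $\mathcal L=d\mathbb P/d\mathbb Q$ is a product of $q^3$ factors $1/\pi(\text{count})$, and $\mathbb E_{\mathbb P}\mathcal L^{1/2}\le N^{C(q)}$. Hölder's inequality gives
$$\mathbb P(\mathcal A)\le(\mathbb E_{\mathbb P}1_{\mathcal A}\mathcal L^{-1})^{1/3}(\mathbb E_{\mathbb P}\mathcal L^{1/2})^{2/3}\le N^{C(q)}\mathbb Q(\mathcal A)^{1/3}. \tag{11}$$
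Consequently, for a suitable $\varepsilon_0\to0$, events of $\mathbb Q$-probability at most $e^{-\varepsilon_0N}$ can be excluded whp *for all advices simultaneously*. We call such events *exceptional*.

*Gaussian conditioning.* Write $\alpha=(s,k)$ with $0\le s\le q$ and $1\le k\le q$, and let $x_\alpha$ be the vector $x^k$ at time $s\Delta$. The algorithm sees $W=\sqrt NJ$ only through the successive products $Wx_\alpha$. Put $x_*=-\mathbf 1$ in front of this sequence and orthonormalize it to $u_1,\dots,u_D$, where $D=1+q(q+1)$. If a vector is dependent on the earlier ones, take any new orthogonal direction. Let $P_p$ be the projection orthogonal to $u_1,\dots,u_p$, and set
$$g^p=P_pWu_p+\sum_{r\le p}z_{rp}u_r .$$
Here $z_{pp}=\langle u_p,Wu_p\rangle/\sqrt2$, and the other $z_{rp}$ are auxiliary standard Gaussians.

Under $\mathbb Q$, given the records and the earlier products, $P_{p-1}WP_{p-1}$ is a fresh GOE matrix on its subspace. So the $N\times D$ matrix $G=(g^p)$ has independent standard Gaussian entries and is independent of the records. We denote its rows by $g_j$.

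Let $U=(u_p)$. Since $\langle u_r,Wu_p\rangle=\langle g^r,u_p\rangle$ for $r<p$, we have $WU=G+UG^{T}U+U\Xi$ with $\|\Xi\|^2\le2\sum z_{rp}^2$. Outside exceptional events, $\|\Xi\|\le\varepsilon\sqrt N$ and $\|G\|\le2\sqrt N$. With the unit vectors $c_\alpha=U^Tx_\alpha/\sqrt N$, and likewise $c_*$, and the norm $\|\cdot\|_N=\|\cdot\|/\sqrt N$, this yields
$$\big\|Jx_\alpha-Gc_\alpha-\sqrt N\,U(G^Tx_\alpha/N)\big\|_N\le\varepsilon. \tag{12}$$

### 4.3. Positivity of the memory

The term $Gc_\alpha$ in (12) is the Gaussian field, and the next one is the reaction. We shall show that the reaction is close to a nonnegative combination of the earlier vectors $x_{\alpha'}$.

Freeze the vectors $c_\alpha$ and the thresholds. To an initial charge $\sigma^0$, a vector $g\in\mathbb R^D$ and a record $\omega$ we attach a *surrogate* path $\tilde\sigma_s\in\{0,\dots,q\}$, starting at $\min(\sigma^0,q)$. Put $\tilde x_{s,k}=1$ if $\tilde\sigma_s\ge k$ and $\tilde x_{s,k}=-1$ otherwise, and define
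$$\tilde h_\alpha=\langle c_\alpha,g\rangle+\sum_{\alpha'}R_{\alpha\alpha'}\tilde x_{\alpha'}, \tag{13}$$
where $\alpha'$ runs over earlier blocks. Let $\tilde h^+$ and $\tilde h^-$ be the values at levels $\tilde\sigma_s+1$ and $\tilde\sigma_s$, with $\tilde h^+=-\infty$ at charge $q$ and $\tilde h^-=+\infty$ at charge 0. If block $s$ of the record has exactly one end, the surrogate applies the prediction rule with $\tilde h^\pm$ in place of $\hat h^\pm$. Otherwise it stays put.

We write $\mathbf P,\mathbf E$ for the law under which the three inputs are independent, $\sigma^0$ is the initial charge of a uniformly chosen unit, $g$ is standard Gaussian, and $\omega$ has its $\mathbb Q$-law.

The coefficients $R\ge0$ are defined recursively. Suppose that they are given for blocks before $s$. Then $\tilde\sigma_s$ is a nondecreasing function of the earlier values $\langle c_{\alpha'},g\rangle$. Indeed, compare two ordered paths with the same record. If they are at different levels, one end cannot reverse their order. If they are at the same level, their fields (13) are ordered, and so are their moves.

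Let $\alpha=(s,k)$. If $\langle y,c_{\alpha'}\rangle\ge0$ for all earlier $\alpha'$, then $\tilde x_\alpha$ is nondecreasing in the direction $y$, so $\mathbf E\langle y,g\rangle\tilde x_\alpha\ge0$. By Farkas' lemma there are coefficients with
$$\mathbf E[g\,\tilde x_\alpha]=\sum_{\alpha'}R_{\alpha\alpha'}c_{\alpha'},\qquad R_{\alpha\alpha'}\ge0, \tag{14}$$
and we choose those of least norm. Note that $\sum R_{\alpha\alpha'}x_{\alpha'}=\sqrt NU\,\mathbf E[g\tilde x_\alpha]$, so that
$$\Big\|\sum_{\alpha'}R_{\alpha\alpha'}x_{\alpha'}\Big\|_N\le1. \tag{15}$$

*Uniform law of large numbers.* Give unit $j$ the surrogate driven by $(\sigma_j^0,g_j,\omega_j)$. A surrogate depends on its initial charge and record only through finitely many possibilities. For each of these, the events we need are Boolean combinations of a number of half-spaces in $g$ that is bounded in terms of $q$. As the frozen parameters vary, these events form a class of finite VC dimension.

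For such a class the expected largest deviation of empirical frequencies from probabilities is $O(N^{-1/2})$ (Vershynin, 2018, Section 8.3). We apply this separately for each capped initial charge and use the bounded differences inequality. Outside an exceptional event, all these frequencies are within $\varepsilon$ of their $\mathbf P$-probabilities, whatever values the parameters take.

Truncating at $\varepsilon^{-1/2}$ and using $\|G\|\le2\sqrt N$ gives the same conclusion for the averages of $\langle y,g\rangle\tilde x_\alpha$ and of $(|\langle y,g\rangle|-L)_+$, uniformly over unit vectors $y$ and $L\geq1$.

A record with $\nu$ ends allows at most $2^\nu$ paths. Along each of them, (13) is a standard Gaussian plus a constant. As $\mathbf E2^\nu=e^{2T}$, for every interval $I$ we obtain
$$N^{-1}|\{j:\tilde h_j^\pm\in I\}|\le e^{2T}|I|+\varepsilon. \tag{16}$$

*Comparison.* Consider now a history of cost at most $\lambda N$. Call a unit *lost* at $s$ if at some time $r\Delta$, $r\le s$, its charge differs from that of its surrogate or is at least $q$. Let $\mu_s$ be the fraction of lost units. Since $|\langle y,g_j\rangle|\le L+(|\langle y,g_j\rangle|-L)_+$, relations (12) and (14) give, for every $L\ge1$,
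$$b_s:=\max_{\alpha=(s,k)}\Big\|Jx_\alpha-Gc_\alpha-\sum_{\alpha'}R_{\alpha\alpha'}x_{\alpha'}\Big\|_N\le2L\mu_s+2e^{-L^2/2}+\varepsilon. \tag{17}$$
For a unit that is not lost put $\delta_j=|\tilde h_j^+-h_j^+|+|\tilde h_j^--h_j^-|$, omitting the second term if $j$ is empty. If $p_k$ is the fraction of units of charge $k$, then $\sum_k\sqrt{p_k}\le C$ by (10). Applying Cauchy-Schwarz level by level gives $\sum_j\delta_j\le CNb_s$.

At most $\varepsilon N$ units ever have a failed prediction, a block with several ends, or a charge of at least $q$. Any other unit can be lost only at an end whose threshold separates its true and surrogate fields.

Under $\mathbb Q$ the number of such ends in a block is conditionally Poisson, given the past. So $2^{\text{count}}e^{-\text{sum of means}}$ is a martingale. Outside an exceptional event, the cumulative count is therefore always at most twice the sum of the means plus $\varepsilon N$.

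For incoming ends the mean is $\Delta/N$ times the number of pairs $(i,j)$ such that $j$ is not lost and the threshold of the bin of $i$ separates $h_j^+$ from $\tilde h_j^+$. For each $j$, discard two bins and the lost units $i$. In the remaining pairs $h_i^-$ lies between $h_j^+$ and $\tilde h_j^+$, so that
$$|\tilde h_i^--\tilde h_j^+|\le2\max(\delta_i,\delta_j).$$
Fix the unit with the larger $\delta$ and count its partners by (16). The number of pairs is at most $CN^2(\mu_s+b_s+\varepsilon)$. Outgoing ends are treated in the same way. Hence
$$\mu_s\le\varepsilon+C\Delta\sum_{r<s}(\mu_r+b_r),$$
with $C$ independent of $q$ and $L$. By (17) and Gronwall's inequality, $\mu_q\le(\varepsilon+Ce^{-L^2/2})e^{CL}$. The choice $L=\sqrt{\log(1/\varepsilon)}$ makes this tend to zero. We have thus shown the following.

**Proposition 1** *For Gaussian weights, whp in every history of cost at most $\lambda N$ all but $\varepsilon N$ units are never lost. They follow the surrogate dynamics (13), whose memory coefficients are nonnegative and satisfy (15).*

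### 4.4. Runaway units

Suppose that a history of cost at most $\lambda N$ is congested. We show that its surrogate gains charge linearly in time with a probability bounded below. *All constants in this subsection are independent of $T$, $q$ and $\lambda$.* By Cauchy-Schwarz and (10) on $[0,1]$ we have $\rho\ge c$ for $t\le1$. We may assume that $\epsilon\le c$.

*A barrier for typical units.* Let $m_0$ be the least integer such that at least 95% of the units start with charge at most $m_0$. At least 5% then start with charge at least $m_0$. Put $\ell(t)=L_0+\epsilon t/4$, where $L_0\ge4M$. Call a unit *tame* if its charge is at most $m_0$ up to time $1/100$ and at most $\ell(t)$ for all $t\le T$.

The first condition fails for at most 7% of the units. For the second, use the times $t_0=0$ and $t_{p+1}=t_p+\ell(t_p)/4$, for which $\ell(t_p)=L_0(1+\epsilon/16)^p$. A unit that crosses the barrier in $[t_p,t_{p+1}]$ either holds more than $\ell(t_p)/2$ at time $t_p$ or gets more than $\ell(t_p)/2$ incoming ends in that interval. By conservation and Chebyshev's inequality, whp at most a fraction $C/\ell(t_p)$ of the units do so, in any history. We fix $L_0$ so large that at least $3N/4$ units are tame.

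*A walk that stays above the barrier.* By (6) and $\|J\|\le C$, the finite local fields have absolute sum at most $CN$. So there is $K$ with the following properties for large $q$. In block $s$, an incoming label has threshold below $K$ with probability at least $\rho(s\Delta)-\epsilon/8$. An outgoing label has threshold above $K$ with probability at most $\epsilon/8$.

Let $Z_s$ start at 0 and move only in blocks with exactly one end, upwards in the first case and downwards in the second. Under $\mathbf P$ its increments are independent and have variance at most $2\Delta$. Since $\rho$ changes by at most $2\Delta$ within a block, congestion gives $\mathbf EZ_s\ge\epsilon s\Delta/2-1$ for large $q$.

Let $s_0=\lfloor1/(100\Delta)\rfloor$. Kolmogorov's inequality on dyadic time intervals gives $L_1$ such that, with probability at least $1/2$,
$$Z_s-Z_{s_0}\ge\epsilon s\Delta/4-L_1\quad\text{for all }s\ge s_0.$$
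Independently, with probability bounded below, the blocks before $s_0$ contain no outgoing end and at least $L_0+L_1$ upward steps. Thus, with probability at least some $p>0$, there is no outgoing end before $s_0$ and $Z_s\ge\ell(s\Delta)$ for all $s\ge s_0$.

*The Gaussian field.* Put $k_s=m_0+1$ for $s<s_0$ and $k_s=\lceil\ell(s\Delta)\rceil$ afterwards. For $k\ge k_s$, the density $\rho_{s,k}$ of $A_k$ at time $s\Delta$ is at most $\min(1/4,M/k)$. Since $\langle c_{s,k},c_*\rangle=1-2\rho_{s,k}$, we can write
$$\langle c_{s,k},g\rangle=(1-2\rho_{s,k})\xi+\zeta_{s,k},\qquad\xi=\langle c_*,g\rangle.$$
The family $\zeta$ is independent of $\xi$, and $\operatorname{Var}\zeta_{s,k}\le4M/k$. The probability that some block $s$ has an end while $\zeta_{s,k}<-K'$ for some $k\ge k_s$ is at most
$$\sum_s2\Delta\sum_{k\ge k_s}e^{-K'^2k/(8M)}.$$
As $k_s\ge\max(1,\epsilon s\Delta/4)$, this is at most $p/2$ for a large constant $K'$. Require in addition that $\xi\ge2(K+K'+2)$ and $\sigma^0\ge m_0$. All the requirements hold together with probability at least
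$$p_*=p\,\bar\Phi(2K+2K'+4)/40.$$

*The reaction.* On this event we claim that $\tilde\sigma_s\ge m_0+Z_s$ until the surrogate reaches $q$. Suppose that this holds up to $s$. Then the surrogate has so far been at least as high as every tame unit, and the field it uses in block $s$ belongs to some $\alpha=(s,k)$ with $k\ge k_s$.

By (15), at most $N/4$ coordinates of $\sum R_{\alpha\alpha'}x_{\alpha'}$ are below $-2$. Choose a tame unit $j$ outside them. *Because $R\ge0$,*
$$\sum_{\alpha'}R_{\alpha\alpha'}\tilde x_{\alpha'}\ge\sum_{\alpha'}R_{\alpha\alpha'}x_{\alpha'}(j)\ge-2 .$$
So the field is at least $\xi/2-K'-2\ge K$. The next increment of the surrogate is therefore at least that of $Z$, which proves the claim.

With $\mathbf P$-probability at least $p_*$, then, the surrogate reaches $q$ or ends with charge at least $\epsilon T/4$. By Proposition 1 and conservation, the fraction of units whose surrogates do so is at most $\varepsilon+4M/(\epsilon T)$. The uniform law of large numbers gives
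$$p_*\le\varepsilon+4M/(\epsilon T).$$
This is false if we take $T=16M/(\epsilon p_*)$ and then $\lambda$ small and $q$ large. Claim (9) follows, and by Section 4.1 we have proved the next statement.

**Proposition 2** *Under (A1)–(A3), for every $\epsilon>0$ there is $T$ such that whp $\int_0^t\rho\le\epsilon t$ for some $t\in[1/\epsilon,T]$.*

## 5. Winner-take-all dynamics

We return to general weights. Fix a small $\delta>0$ and discard the weights that violate the estimates of Sections 2 and 3. Constants may now depend on $C_0$. We measure the progress of the system by
$$V=\sum_j\sigma_jv(S_j),\qquad v(x)=\bar\Phi(x)^{\kappa/2}.$$
The function $v$ is decreasing, Lipschitz and at most 1. By (8), $v(S_j)$ is of order $(j/N)^{\kappa/2}$, whence
$$V\ge cN\rho^{1+\kappa/2}. \tag{18}$$

### 5.1. Draining the bulk

We first show that for every $\epsilon_1>0$, whp $V\le\epsilon_1N$ at some time before a constant $T$. Choose $x$ with $Mv(x)\le\epsilon_1/2$. Let $Y_1$ and $Y_2$ be the sums of $\sigma_j$ and of $\sigma_j^2$ over the units with $S_j\le x$. Then $V\le Y_1+\epsilon_1N/2$.

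By (6) and (7), a fraction at least $c_x-C\rho^\kappa$ of all units have $h^+>x+2$, where $c_x>0$ depends on $x$. An occupied unit with $S_j\le x$ and $e_j^-\le1$ emits at least at this rate. By (6), the units with $e_j^->1$ hold at most $Cn\rho^\kappa$ of the charge. Every unit receives at rate at most $\rho$. Hence the drift of $Y_2$ is at most $CN\rho^\kappa-c_xY_1$.

On a bounded time interval the martingale part of $Y_2$ has variance $O(N)$. At the time $t$ given by Proposition 2, Jensen's inequality yields
$$\frac{c_x}{Nt}\int_0^tY_1\le M\epsilon+C\epsilon^\kappa+o(1).$$
For small $\epsilon$ this makes $Y_1\le\epsilon_1N/2$ at some earlier time, as required.

Let $T_1$ be the first time at which $V\le\epsilon_1N$. Let $T_2$ be the first time from $T_1$ on at which $\sigma=\sigma^*$ or $\rho>\rho_0$. The small constant $\rho_0$ is chosen below, and $\epsilon_1$ is chosen after it. In what follows, expectations are conditional on the weights and on the past up to $T_1$, on the event $T_1\le T$.

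### 5.2. The accumulated interaction

For an occupied unit $i$ let $m_i$ be the number of its *admissible* targets, that is, of $j\ne i$ with $h_j^+\ge h_i^--\theta$. Put $F=N^{-2}(a^2+\sum_im_i)$, so that transfers occur at rate at most $NF$. We claim that for $1/N\le\epsilon\le1$ and any bounded stopping time $T'\in[T_1,T_2]$,
$$\mathbb E\sum(|e_i^-|+|e_j^+|)\le CN\,\mathbb E\int_{T_1}^{T'}(\rho\wedge\epsilon)^\kappa F\,dt+CN(\rho(T_1)\wedge\epsilon)^\kappa, \tag{19}$$
where the sum is over the transfers $i\to j$ made in $(T_1,T']$ while $\rho\le\epsilon$.

Regard a transfer as two *updates*: a departure from one level set and an arrival in a level set. The *size* of an update is the larger of the cardinalities before and after it. By (5), for a given source $i$, the sum of $|e_j^+|$ over admissible arrivals of size at most $5\epsilon N$ is at most $C(a+m_i)(\rho\wedge\epsilon)^\kappa$. Summing over the sources proves (19) for these arrivals.

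Departures need more care, because a unit with a large interaction term may emit very fast. We compare each departure with the preceding arrival. Fix a level and cut its updates into consecutive segments: a segment that starts with $b-1$ elements consists of the next $\lceil b/2\rceil$ updates. Their sizes lie in $[b/3,3b/2]$, and $b$ at most doubles from one segment to the next. Only segments with $b\le3\epsilon N$ matter.

Let $A^0,A^1,\dots$ be the successive sets in a segment. A departure of $i$ ends a *stay* $[u,u']$, where $u$ is the index of its last arrival in the segment, or $u=0$ if there is none. Then
$$|e_i^-|\le2|(J1_{A^u})_i|+2|(J1_{A^{u'}}-J1_{A^u})_i| .$$
For $u>0$ the first term is the interaction term of the arrival, up to an error at most $\phi(1)$. For $u=0$ the first terms sum to at most $Cb\phi(b)$, by (4).

For the second term, split each stay into maximal dyadic intervals. The stays that use a given interval of length $d$ belong to distinct units. Each has an endpoint strictly inside the parent interval, so there are at most $4d$ of them. The level set changes by at most $d$ elements across the interval. By (4) the interval contributes at most $Cd\phi(d)$, and all intervals together contribute at most $Cb\phi(b)$.

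For a complete segment, $b\phi(b)$ is at most $C$ times the sum of $\phi(\text{size}\wedge\epsilon N)$ over its updates. An incomplete last segment is charged to its predecessor. If it has none, it costs at most $C|A_k(T_1)|(\rho(T_1)\wedge\epsilon)^\kappa$. Summing over levels and taking expectations proves (19).

### 5.3. Convergence to the ground state

Define the gain
$$\mathcal D=N^{-2}\sum_{i\in A_1}\sum_{j\ne i}\big(v(h_i^-)-v(h_j^+)\big)_+ .$$
We show that if $\rho_0$ is small, then
$$\mathcal D\ge c\rho^{\kappa/2}F\qquad\text{whenever }\rho\le\rho_0\text{ and }\sigma\ne\sigma^*. \tag{20}$$
By (8) there is a constant $L>1$ such that $v(S_j)\le v(S_{j'})/2$ for $j'\ge Lj$.

If $a\ge4L$, pair the occupied units of rank above $a/2$ with the units of rank at most $a/(2L)$. By (6) these pairs contribute at least $ca^2\rho^{\kappa/2}-Ca^2\rho^\kappa$ to $N^2\mathcal D$. If $a<4L$, pair an occupied unit $i\ne1$ with unit 1. By (8) this contributes at least $cN^{-\kappa/2}-CN^{-\kappa}$. In both cases $\mathcal D\ge c\rho^{2+\kappa/2}$.

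Next consider a source with $m_i\ge\max(a,8L)$. At least half of its admissible targets have rank above $m_i/2$, and by (6) one of those has $|e_j^+|\le C\rho^\kappa$. Hence
$$v(h_i^-)\ge v(S_{\lceil m_i/2\rceil})-C\rho^\kappa.$$
The targets of rank at most $m_i/(2L)$ then contribute at least $cm_i\rho^{\kappa/2}-Cm_i\rho^\kappa$, again by (6). The remaining sources have $\sum m_i\le8La^2$. This proves (20).

A transfer changes $V$ by $v(h_j^+)-v(h_i^-)+O(|e_i^-|+|e_j^+|)$. By (3), the compensator of the main term grows at rate at most $-N\mathcal D+CN\theta F$, and $\theta\le\rho^\kappa$. Apply (19) with $\epsilon=1$. For small $\rho_0$, the gain (20) absorbs the integral term. Letting $T'$ increase to $T_2$, we get
$$\mathbb EV(T_2)/N+c\,\mathbb EI\le\epsilon_1+C\rho(T_1)^\kappa,\qquad I:=\int_{T_1}^{T_2}\rho^{\kappa/2}F\,dt. \tag{21}$$
By (18) the right side tends to zero with $\epsilon_1$, while an exit through $\rho>\rho_0$ forces $V(T_2)\ge c\rho_0^2N$. We choose $\epsilon_1$ so that such an exit has probability at most $\delta$. Finally, the integrand of $I$ is at least $N^{-2-\kappa/2}$, so $\mathbb E(T_2-T_1)\le CN^{2+\kappa/2}$. There are about $N$ steps per unit time, and we arrive at the following conclusion.

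**Proposition 3** *Under (A1)–(A3), for large $N$ and outside an event of probability at most $3\delta$, we have $T_1\le T$ and $\sigma(T_2)=\sigma^*$, and at most $N^{3+\kappa}$ steps precede $T_2$. Moreover $\mathbb EI\le C$.*

## 6. Power law for spike-flow in-degrees

The power law now follows from conservation. Almost all the charge must enter the $r$ best units, and these receive it at equal rates, so each takes in about $n/r$ from below. We make this precise on the event of Proposition 3.

Let $K\le k\le N/K$ with $K$ large, and put $\epsilon=k^{-1/6}$ and $\eta=\delta/\sqrt{\log k}$. Call a nonnegative quantity *negligible* if its expectation is at most $CNk^{-c}$. The constants in $O(\delta)$ below are absolute.

A time is *calm* if it lies in $[T_1,T_2)$ and $\rho\le\epsilon$. The other times in $[0,T_2]$ have total length at most $T+\sqrt k\,I$. By (19) and (21), the sum of the interaction terms over calm transfers has expectation at most $CN\epsilon^{\kappa/2}$. So does $N\int_{\rm calm}\rho^\kappa F\,dt$. Both remain negligible after division by $\eta$.

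Call a unit *disturbed* if $|e_j^+|$ or $|e_j^-|$ exceeds $\eta$. At calm times, (6) bounds the number $b$ of disturbed units by $Ca\rho^\kappa/\eta$. Hence $\int_{\rm calm}\rho b\,dt$ is negligible. Define
$$\tau(x)=\frac1N\int_{\rm calm}|\{i:h_i^-<x\}|\,dt .$$

Take $x$ with $r:=N\bar\Phi(x)\in[n/(2k),2n/k]$. Then $x\le2\sqrt{\log k}$, and (7) gives $Q(y)=(1+O(\delta))r$ for $|y-x|\le3\eta$. Let $f$ equal 0 below $x-\eta$ and 1 above $x+\eta$, and be linear in between. The sum $\sum_j\sigma_jf(S_j)$ is initially at most $CNk^{-1/2}$, by (A2) and Cauchy-Schwarz, and it equals $n$ at time $T_2$. We simplify its increments in four steps, each with a negligible error.

1. Discard the transfers at times that are not calm. Only rings touching $Cr$ units matter, and their expected number is at most $Cr(T+\sqrt k)$.
2. Replace $f(S_j)-f(S_i)$ by $f(h_j^+)-f(h_i^-)$, using the Lipschitz constant $1/(2\eta)$.
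3. Pass to the compensator. The martingale has variance at most $N\,\mathbb E\int F\le CN^{1+\kappa/2}$.
4. Treat a ring as accepted exactly when $h_j^+>h_i^-$. By (3) this costs at most $N\theta\eta^{-1}\int_{\rm calm}F$.

The result is that, up to a negligible error,
$$n=\frac1N\int_{\rm calm}\sum_{i\in A_1}\sum_{j\ne i}\big(f(h_j^+)-f(h_i^-)\big)_+dt. \tag{22}$$
The right side is at least $Q(x+2\eta)\tau(x-\eta)-\int_{\rm calm}\rho b$. Here we use that an undisturbed unit with $S_j>x+2\eta$ has both fields above $x+\eta$. Similarly, it is at most $Q(x-2\eta)\tau(x+\eta)+\int_{\rm calm}\rho b$. So, outside probability $Ck^{-c}$,
$$\tau(x-\eta)\le(1+O(\delta))\,n/r,\qquad\tau(x+\eta)\ge(1-O(\delta))\,n/r .$$
We can therefore fix $x'$ and $x''$, with $N\bar\Phi(x')$ and $N\bar\Phi(x'')$ both equal to $(1+O(\delta))n/k$, such that outside probability $Ck^{-c}$
$$\tau(x'-\eta)\le(1-3\delta)k,\qquad\tau(x''+\eta)\ge(1+3\delta)k. \tag{23}$$

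It remains to pass from $\tau$ to the degrees. We use the usual exponential bound for counting processes. The probability that the compensator ends on one side of a fixed multiple of $k$, while the count ends more than $\delta k/2$ beyond it on the other side, is at most $e^{-ck}$. Also $I\le k^{1/4}$ outside probability $Ck^{-1/4}$, and $\theta<\eta$.

Let $S_j\le x'-3\eta$. The transfers into $j$ at calm times when it is undisturbed have compensator at most $\tau(x'-\eta)$. Those at times that are not calm have compensator at most $T+k^{3/4}\le\delta k/2$. Those at calm times when it is disturbed are negligible in total over all $j$, so they exceed $\delta k$ for at most $CNk^{-1-c}$ units in expectation. Apart from exceptional units, (23) gives $d_{\rm in}(j)\le k$.

Let $S_j>x''+3\eta$. While undisturbed, $j$ accepts charge from every unit with $h_i^-<x''+\eta$, and it is not one of them. Its in-degree thus has compensator at least
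$$\tau(x''+\eta)-\int_{\rm calm}\rho\,1\{j\text{ is disturbed}\}\,dt.$$
The subtracted terms have a negligible sum over $j$. Apart from exceptional units, (23) gives $d_{\rm in}(j)>k$.

In both cases the expected number of exceptional units is at most $CNk^{-1-c}$. By Markov's inequality, outside probability $Ck^{-c}$,
$$Q(x''+3\eta)-\delta n/k\le|\{j:d_{\rm in}(j)>k\}|\le Q(x'-3\eta)+\delta n/k .$$
Both bounds are $(1+O(\delta))n/k$. The failure probabilities along the grid $k=K(1+\delta)^p$ sum to at most $CK^{-c}$, and monotonicity covers the values in between.

Finally, the out-degree of a unit $j\ne1$ is $d_{\rm in}(j)+\sigma_j^0$, and at most $MN/(\delta k)^2$ units have $\sigma_j^0>\delta k$. After removing the cap of Section 2 and renaming $\delta$, we obtain our main result.

**Theorem 1** *Assume (A1)–(A3). For every $\delta>0$ there is $K=K(\delta,M,\kappa)$ such that, for all large $N$, the following hold with probability at least $1-\delta$.*

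1. *Within $N^{3+\kappa}$ steps the network reaches its unique ground state, in which the unit of largest support holds all the charge. It stays there until step $\exp(N^\kappa/2)$.*
2. *Throughout that stay the spike flow graph is scale-free with exponent $\gamma=2$. More precisely,*
$$(1-\delta)\frac nk\le|\{j:d_{\rm in}(j)>k\}|\le(1+\delta)\frac nk\qquad\text{for all }K\le k\le N/K,$$
*and the same bounds hold for the out-degrees.*

## 7. Conclusions

Two separate mechanisms produce the scale-free graph. Positivity of the memory prevents the dense spin glass from trapping the charge, at any fixed density. Conservation then determines both the exponent and the constant in the degree law. Since the acceptance rule enters only through (3), the proof also applies to other rules with that property. Some upper limit on the length of the run is necessary at positive temperature, because the chain is then recurrent and all degrees eventually diverge.

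Several questions remain open. Our bound on the duration of the dense stage is independent of $N$ but very large. We have not treated dependent weights, initial states chosen with knowledge of the weights, or temperatures with $\beta=N^{-1/2+o(1)}$. Nor have we treated finite capacities, for which (Piękniewski and Schreiber, 2008) predict a second power law regime.
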